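# MIXING TIMES OF THE HAPLOTYPE AND GENOTYPE CHAINS FROM ARBITRARY TABLES ON A FIXED NUMBER OF LOCI

Claude

*Autonomous unpublished manuscript*

Lazzeroni and Lange introduced two Markov chains for exact tests of genetic equilibrium. For $n$ observations on $J$ loci, they bounded the time to stationarity by $[(J-1)n\ln n]/2+O(n)$ steps for haplotypes and $Jn\ln n+O(n)$ steps for genotypes. For fixed $J$, we determine the total variation mixing time of both chains to within $O(n)$ steps, for all allele totals and from every starting table. The answer is an explicit function of the marginal tables of the data. The error term is uniform in the numbers and frequencies of the alleles, so sparse tables and rare alleles are covered. We also express the worst-case mixing time through the allele totals alone. When every locus is polymorphic and allele frequencies are bounded below, its leading term is one half of the original bound for haplotypes and one quarter for genotypes. For arbitrary allele totals, the leading term of the genotype bound can be halved. The proofs use random partitions, harmonic expansions on the symmetric group and a variance inequality that is uniform in time.

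*Key words and phrases.* Exact inference, contingency table, cutoff, Hardy–Weinberg equilibrium, linkage equilibrium, random transpositions.

**1. Introduction.** An exact test of Hardy–Weinberg or linkage equilibrium compares the observed table with random tables having the same allele totals. Lazzeroni and Lange (1997) generate such tables by repeatedly exchanging two genes at a random locus. They bound the required number of exchanges by giving every gene its own label. As they point out, this discards the allele totals and may overstate the running time. It also discards the starting table, which in practice is the data set under test.

Sharp results are known for special cases. With two loci and suitable margins, the haplotype chain becomes the random transposition shuffle [Diaconis and Shahshahani (1981)], a Bernoulli–Laplace model [Diaconis and Shahshahani (1987), Scarabotti (1997)] or exclusion on the complete graph [Lacoin and Leblond (2011)]. For several such models, even the limiting shape of the transition has been found [Teyssier (2020), Olesker-Taylor and Schmid (2024), Shen (2026), Goenka and Prodromidis (2026)]. Simper (2022) computes the spectrum for general two-way tables and gives partial mixing bounds. Kortchemski, Bušić and Massoulié (2026) find the worst-case mixing time to within $O(n)$ for two-way tables of fixed dimensions and fixed marginal proportions, allowing structural zeros. With one locus and all alleles distinct, the genotype chain is a version of the walk on matchings of Diaconis and Holmes (2002). General criteria such as that of Pedrotti and Salez (2026) bound the width of the transition without locating it.

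This paper locates the transition for any fixed number of loci, any margins and any starting table. We know of no earlier result in this generality. Three features of the data turn out to matter: large $\chi^2$ statistics, observations in cells with very small expected counts, and counts that lie closer to their expectations than chance would allow.

Section 2 describes the chains, and Section 3 states the theorems. Section 4 represents random transpositions through random partitions and deduces a variance inequality. We do not use the stopping rule of Matthews (1988), on which the original analysis rests and in which White (2019) reports a gap. Section 5 develops the expansion needed for the upper bound in Section 6. Section 7 proves the lower bound by constructing two tests. Section 8 treats the worst starting table and gives examples. Three auxiliary computations are left to the Appendix.

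**2. Tableaus and chains.** We store the data in a tableau with one row for each of the $n$ observations. A row has $\rho$ *slots* at each locus, where $\rho=1$ for haplotypes and $\rho=2$ for genotypes. We assume $J\ge2$ when $\rho=1$. A pair $(i,s)$ consisting of a row and a slot is a *site*. Each locus thus has $N=\rho n$ sites, and each site holds an allele.

Let $p_s(a)$ be the sample frequency of allele $a$ at the locus of slot $s$. Absent alleles are discarded, and an allele is *minor* if its frequency is at most $1/2$. A *flip* of a row interchanges its two slots at some set of loci; for $\rho=1$ the only flip is the identity. A *table* is a tableau considered up to row permutations and flips of individual rows. A function of the tableau is *symmetric* if it depends only on the table.

The first $d$ loci, and their slots and sites, are *mobile*. One step chooses a mobile locus uniformly, draws two of its sites with replacement and exchanges their contents. The haplotype chain has $(\rho,d)=(1,J-1)$, and the genotype chain has $(\rho,d)=(2,J)$. We also allow the *free haplotype chain* $(\rho,d)=(1,J)$. Each chain on tables is irreducible, aperiodic and reversible. Its stationary distribution $\pi$ is obtained by permuting every locus uniformly [Lazzeroni and Lange (1997), Section 5]. Let $u(x,\varepsilon)$ be the least number of steps after which the chain started at $x$ is within variation distance $\varepsilon$ of $\pi$.

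The proofs use continuous time, with $\ell=dN/2$ steps per unit time. The current tableau is $y=x\circ g$, where $g=(g_1,\dots,g_J)$ and $g_j$ permutes the sites of locus $j$. Put $\nabla_\tau f(g)=f(g\tau)-f(g)$ and

$$
Lf=\frac1N\sum_\tau\nabla_\tau f,\qquad \Gamma f=\frac1N\sum_\tau|\nabla_\tau f|^2, \tag{1}
$$

where $\tau$ ranges over the transpositions at mobile loci. Let $P_t=e^{tL}$. We write $\nu_t$ for the law of the table at time $t$ and $E_t$ for the corresponding expectation, with $\nu_\infty=\pi$. Unless stated otherwise, $C$ denotes a positive constant that depends only on $J$ and may change from line to line.

**3. Mixing times.** A *cell* $c$ of a set $S$ of slots assigns an allele $c_s$ to each $s\in S$. The cell is minor if all its alleles are minor. Let $T_{iS}(c)$ be the probability that row $i$ of $x$, after a uniformly random flip, shows $c$ in the slots $S$. The observed counts, expected counts and residuals are

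$$
T_S=\sum_iT_{iS},\qquad M_S(c)=n\prod_{s\in S}p_s(c_s),\qquad \Delta_S=T_S-M_S .
$$

Note that $\Delta_S=0$ when $|S|\le1$, and that every nonzero count is at least $2\kappa$, where $\kappa=2^{-J-1}$. For an array $z$ on the cells of $S$, define

$$
\Psi(z)=\sum_c\frac{z(c)^2}{M_S(c)+|z(c)|},\qquad D_S=\sum_{c\text{ minor}}\min\{1,M_S(c)\}.
$$

Thus $\Psi$ is a damped $\chi^2$ statistic, and $D_S$ measures effective degrees of freedom. Let $w(S)$ be the number of mobile slots in $S$. Put $\theta=e^{-t}$, $\theta_S=\theta^{w(S)}$ and

$$
H(t)=\sum_{|S|\ge2}\left[\Psi(\theta_S\Delta_S)+\theta_S^4D_S\right],\qquad t(x)=\min\{t\ge0:H(t)\le1\}. \tag{2}
$$

THEOREM 1. *For every $J$ and $\varepsilon\in(0,1)$ there is a constant $C(J,\varepsilon)$ such that, for each of the three chains, every $n$ and every starting table $x$,*

$$
\left|u(x,\varepsilon)-\frac{dN}{2}\,t(x)\right|\le C(J,\varepsilon)\,n .
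$$

In particular, for fixed $J$ there is cutoff with window $O(n)$ along every sequence of tables with $t(x)\to\infty$.

For the worst case, list the $N$ genes of each locus with copies of an allele consecutive and allele totals nondecreasing. Let $r_s(i)$ be the total of the allele in position $i$ at the locus of $s$, with $r_s(i)=\infty$ if that allele is not minor. Define

$$
H^*(t)=\sum_{S=\{s,s'\}}\sum_{i=1}^Nf_S(i),\qquad f_S(i)=\min\left\{\theta_S,\frac{N\theta_S^2}{\max\{r_s(i),r_{s'}(i)\}}\right\}, \tag{3}
$$

where $S$ ranges over pairs of distinct slots. Let $t^*=\min\{t\ge0:H^*(t)\le1\}$.

THEOREM 2. *For each of the three chains and all allele totals, the maximum of $u(x,\varepsilon)$ over tables with those totals differs from $dNt^*/2$ by at most $C(J,\varepsilon)n$.*

COROLLARY. *Fix $J$, $\varepsilon$ and $b>0$. The implied constants below depend only on these quantities.*

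(a) *If all allele frequencies are at least $b$, and $\chi_S^2=\sum_c\Delta_S(c)^2/M_S(c)$, then*

$$
u(x,\varepsilon)=\frac{dN}{4}\max_{|S|\ge2}\frac{\ln(1+\chi_S^2)}{w(S)}+O(n).
$$

(b) *If each locus $j$ has $K_j\ge2$ alleles, all of frequency at least $b/K_j$, then the worst-case mixing times are as follows, up to $O(n)$.*

| Chain | Steps | $K$ |
|---|---|---|
| Haplotype | $\frac14(J-1)n\ln(nK)$ | $\min\{K_J,\max_{j<J}K_j\}$ |
| Genotype | $\frac14Jn\ln(nK)$ | largest $K_j$ |
| Free haplotype | $\frac18Jn\ln(nK)$ | second largest $K_j$ |

(c) *From any table, the genotype chain mixes within $\frac12Jn\ln n+O(n)$ steps. The constant $1/2$ is best possible.*

We record some elementary facts. The function $\phi(z,m)=z^2/(m+|z|)$ is convex and homogeneous of degree one, hence subadditive. It decreases in $m$, and $\phi(az,m)\le\max(a,a^2)\phi(z,m)$ for $a\ge0$. Since $w(S)\ge1$ in (2),

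$$
H(t+a)\le e^{-a}H(t)\quad(a\ge0),\qquad H(t)\le Cn\theta . \tag{4}
$$

Let $\mathcal R_s$ be the operator that sums an array over slot $s$ and then multiplies by $p_s(c_s)$. The same properties give

$$
\Psi(z+z')\le2\Psi(z)+2\Psi(z'),\qquad \Psi(\mathcal R_sz)\le\Psi(z). \tag{5}
$$

On the cells of $S$ we write $\Pi=\prod_{s\in S}(1-\mathcal R_s)$. Only finitely many chains occur for each $n$, so we may assume that $n$ is large in terms of $J$ and $\varepsilon$.

**4. Random partitions and variances.** Let $\sigma_t$ be the permutation accumulated at one mobile locus by time $t$. The idea of representing $\sigma_t$ by uniformly shuffled blocks is due to White (2019). We derive a continuous-time version from Freudenthal's formula.

PROPOSITION 1. *There is an exchangeable random partition of the sites such that a uniform permutation preserving each block has the law of $\sigma_t$. If $q(t)$ is the probability that two given sites lie in different blocks and $\mu_1$ is the largest block size, then*

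$$
\int_0^\infty q(t)\,dt\le120,\qquad E(N-\mu_1)\le120N/t .
$$

PROOF. For integer partitions $\lambda,\mu$ of $N$, let $K_{\lambda\mu}$ be the Kostka number, and put $\operatorname{ct}(\mu)=\sum_a[\binom{\mu_a}{2}-(a-1)\mu_a]$. Let $\mu^{abr}$ result from moving $r$ units from part $b$ to part $a$ and sorting. Freudenthal's formula [Fulton and Harris (1991), Section 25.1] for the general linear group reads

$$
[\operatorname{ct}(\lambda)-\operatorname{ct}(\mu)]K_{\lambda\mu}=\sum_{a<b}\sum_{r=1}^{\mu_b}(\mu_a-\mu_b+2r)K_{\lambda\mu^{abr}} . \tag{6}
$$

Start a chain $\mu(t)$ at $(1,\dots,1)$, and let it make move $(a,b,r)$ at rate $(\mu_a-\mu_b+2r)/N$. The pair $(a,b)$ has total rate $\mu_b(\mu_a+1)/N$, and these rates sum to $[\binom N2-\operatorname{ct}(\mu)]/N$. By (6), $K_{\lambda\,\cdot}$ is an eigenfunction of this chain, and

$$
EK_{\lambda\mu(t)}=\chi_\lambda(1)\exp\left\{-\frac tN\left[\binom N2-\operatorname{ct}(\lambda)\right]\right\},
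$$

where $\chi_\lambda$ is the irreducible character of the symmetric group. The right side is $E\chi_\lambda(\sigma_t)$ [Diaconis and Shahshahani (1981)]. By Young's rule, $K_{\lambda\mu}$ is the mean of $\chi_\lambda$ over the permutations preserving blocks of sizes $\mu$. Character means determine a conjugation-invariant law, so a uniform set partition with block sizes $\mu(t)$ has the required property.

Now consider $\sum_a\sqrt{\mu_a}$, which starts at $N$. By concavity, move $(a,b,r)$ lowers it by at least $2\sqrt{\mu_b}-\sqrt{\mu_b-r}-\sqrt{\mu_b+r}$. This is nonnegative, and it exceeds $1/15$ when $r\ge\mu_b/2$. Such moves carry at least half of the rate of the pair. Hence

$$
\int_0^\infty E\sum_{a<b}\mu_a\mu_b\,dt\le30N^2 .
$$

The integrand is $\binom N2q(t)$, which gives the first bound. Every move lowers $\sum_{a<b}\mu_a\mu_b$, so $q(t)\le120/t$. The second bound follows from $\sum_{a<b}\mu_a\mu_b\ge N(N-\mu_1)/2$. □

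PROPOSITION 2. *Every symmetric function $f$, scalar or vector valued, satisfies $E_t|f-E_tf|^2\le120E_t\Gamma f$ for $0\le t\le\infty$.*

PROOF. Let $\sigma$ be the increment of all loci over time $u$, constructed as in Proposition 1. If $\tau$ lies inside a block, then $\tau\sigma$ and $\sigma$ have the same conditional law. Therefore

$$
\nabla_\tau P_uf(g)=E\left[1\{\tau\text{ joins two blocks}\}\,\nabla_{\sigma^{-1}\tau\sigma}f(g\sigma)\right].
$$

Applying the Cauchy–Schwarz inequality and summing over $\tau$ gives $\Gamma P_uf\le q(u)P_u\Gamma f$. Insert this in the semigroup identity $P_t|f|^2-|P_tf|^2=\int_0^tP_{t-u}\Gamma P_uf\,du$, as in Bakry and Émery (1985). The case $t=\infty$ follows by taking limits. □

**5. Harmonic expansions.** This section adapts the harmonic representation of functions on a slice [Filmus and Mossel (2019)]. Controlling a function after some coordinates are fixed is an idea taken from the theory of global functions [Filmus, Kindler, Lifshitz and Minzer (2020)].

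Consider first one locus. Let $I$ and $A$ range over $k$-tuples of distinct sites, where $k\le N/4$. Call $h(I)$ *harmonic* if its sum over any one entry vanishes. Draw a uniform tuple $I'$ disjoint from $I$, and let $I^U$ take its entries with indices in $U$ from $I'$ and the rest from $I$. With $m^{\underline u}$ denoting a falling factorial, a harmonic $h$ satisfies

$$
Eh(I^U)=\frac{(-1)^{|U|}}{(N-k)^{\underline{|U|}}}\sum_{\sigma\in\operatorname{Sym}(U)}h(I\sigma). \tag{7}
$$

To see this, extend $h$ by zero to tuples with repeated entries. The sum of an entry over sites outside $I$ is then minus its sum over sites in $I$. After this substitution at every index in $U$, only permutations of the original entries survive. Define

$$
\mathcal Dh(I)=\sum_U(-1)^{|U|}Eh(I^U),\qquad \mathcal Bh(I)=\sum_U\frac1{(N-k)^{\underline{|U|}}}\sum_{\sigma\in\operatorname{Sym}(U)}h(I\sigma).
$$

A function of $g$ has degree at most $k$ if it is a sum of functions that each depend on $k$ values of $g$. Under the uniform law, let $F_k$ be the projection of $F$ on the functions of degree at most $k$ that are orthogonal to all lower degrees. Put $\Lambda_F(I,A)=E[F\mid gI=A]$.

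For several loci we take tensor products. The degree becomes $\mathbf k=(k_1,\dots,k_J)$, a tuple has $k_j$ entries at locus $j$, and permutations of indices preserve loci. Write $k=\sum_jk_j$, $k'=\sum_{j\le d}k_j$ and $\mathbf k!=\prod_jk_j!$. All operators act on the argument $I$.

PROPOSITION 3. *Suppose all $k_j\le N/4$, and put $\Phi=\mathcal B^{-2}\mathcal D\Lambda_F$. Then $\Phi$ is harmonic in $I$, satisfies $\Phi(I\sigma,A\sigma)=\Phi(I,A)$, and*

$$
F_{\mathbf k}(g)=\frac1{\mathbf k!}\sum_I\Phi(I,gI), \tag{8}
$$

$$
\operatorname*{ave}_{I,A}\,(\mathcal D\Lambda_F)^2\le4^J\,E(F^2)\Big/\prod_j\binom N{k_j}. \tag{9}
$$

*The same holds if $N$ varies from locus to locus.*

PROOF. Linear identities and operator norm bounds pass to tensor products, so take one locus. The operator $\mathcal B$ is self-adjoint and commutes with permutations of indices. Moreover,

$$
\|\mathcal B-1\|\le\sum_{u\ge1}\frac{k^{\underline u}}{(N-k)^{\underline u}}\le\frac12 .
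$$

By (7), $\mathcal D=\mathcal B$ on harmonic functions. Their orthogonal complement is spanned by functions that ignore one entry, and $\mathcal D$ annihilates these.

We claim that $\mathcal D\Lambda_F=\mathcal B\Lambda_{F_k}$. Degrees above $k$ contribute nothing to $\Lambda_F$. The function $\Lambda_{F_k}$ is harmonic in both arguments, because summing out an entry leaves a conditional expectation given $k-1$ values of $g$.

For lower degrees, let $F$ be the indicator of $gB=B'$, with $B$ of length $k-1$, and let $h$ be harmonic. Then $\sum_Ih(I)\Lambda_F(I,A)$ is proportional to $E[h(g^{-1}A)\mid gB=B']$. The undetermined entries of $g^{-1}A$ range over sites outside $B$. Up to sign they may range over $B$ instead, and then every tuple has a repeated entry. Thus $\Lambda_F$ is orthogonal to the harmonic functions, and the claim follows.

Hence $\Phi=\mathcal B^{-1}\Lambda_{F_k}$ is harmonic in both arguments and has the stated symmetry. Let $f$ be the right side of (8), viewed as a sum over $k$-sets. In $\Lambda_f(I,A)$, the sets omitting exactly the entries of $I$ indexed by $U$ contribute

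$$
\frac{(N-k)^{\underline{|U|}}}{|U|!}E\Phi(I^U,A^U)=\frac1{(N-k)^{\underline{|U|}}}\sum_{\sigma\in\operatorname{Sym}(U)}\Phi(I\sigma,A),
$$

by two uses of (7). So $\Lambda_f=\mathcal B\Phi=\Lambda_{F_k}$. Since $f$ has degree at most $k$, this proves (8). Finally,

$$
E(F_k^2)=\binom Nk\operatorname{ave}(\Phi\Lambda_{F_k})\ge\frac23\binom Nk\operatorname{ave}\Lambda_{F_k}^2 ,
$$

and $\|\mathcal B\|\le3/2$ gives (9). □

For a function $\varphi$ of several alleles, let $\|\varphi\|_p$ be its $L^2$ norm when the alleles are drawn independently from their sample frequencies.

PROPOSITION 4. *Let $F$ be symmetric with $|F|\le1$, and suppose $0<\delta=\sqrt{k/n}\le1/6$. Then*

$$
P_tF_{\mathbf k}(y)=\frac{\theta^{k'}}{\mathbf k!}\sum_I\Phi_t(I,y_I).
$$

*Here $\Phi_t(I,a)$ is harmonic in $I$. It is unchanged by row permutations and flips applied to $I$, and by permuting the indices of $I$ and $a$ together. If the alleles with indices in a set $W$ are fixed at any values $a_W$, then*

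$$
\|\Phi_t(I,a_W,\cdot)\|_p\le(Ce^{t\delta})^k\,\delta^{m+m_1/2}. \tag{10}
$$

*In this bound, $m$ counts the rows that contain entries of $I$ but none indexed by $W$, and $m_1$ counts those among them that contain exactly one entry.*

PROOF. Since $F$ is symmetric, $\Lambda_F(I,A)$ is invariant under row permutations and flips of $I$, and it depends on $A$ only through $a=x_A$. We regard $\Lambda_F$ and $\Phi$ as functions of $(I,a)$, equal to zero if $a$ is not of the form $x_A$.

Let $\mathcal Kh(I)=N^{-1}\sum_\sigma[h(I\sigma)-h(I)]$, summed over transpositions of two indices at the same mobile locus. For harmonic $h$, the case $|U|=1$ of (7) gives

$$
\frac1N\sum_\tau[h(\tau I)-h(I)]=\mathcal Kh(I)-\sum_{j\le d}\frac{k_j(N-k_j+1)}N\,h(I).
$$

The representation therefore holds with $\Phi_t=\exp[t\sum_{j\le d}k_j(k_j-1)/N]\,e^{t\mathcal K}\Phi$, and the invariances are inherited from $\Phi$. To prove (10), use the norm

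$$
\|\Phi\|_*=\max_{I,W,a_W}\delta^{-m}\|\Phi(I,a_W,\cdot)\|_p .
$$

We first show that $\|\mathcal D\Lambda_F\|_*\le C^k$. Split $I=(I_0,I_1)$ and $A=(A_0,A_1)$ according to $W$, and fix $I_0$ and $A_0$. Suppose $W$ has $r_j$ indices at locus $j$. In the definition of $\mathcal D$, condition on the auxiliary sites $I_0'$ and on which of the $2^{|W|}$ replacement patterns is used on $W$. Condition also on the remaining values of $g$ on $I_0\cup I_0'$.

This writes $\mathcal D\Lambda_F(I,A)$ as a signed sum of $2^{|W|}$ averages of terms $\mathcal D\Lambda_{\tilde F}(I_1,A_1)$. Each $\tilde F$ is a restriction of $F$ with $N-2r_j$ free sites at locus $j$. If $I_1$ and $A_1$ are uniform, they remain uniform on the reduced sets after this conditioning. Jensen's inequality and (9) give

$$
\operatorname*{ave}_{I_1,A_1}(\mathcal D\Lambda_F)^2\le C^k\Big/\prod_j\binom{N-2r_j}{k_j-r_j}\le C^k\Big/\prod_j\binom{N-r_j}{k_j-r_j}.
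$$

Thus the sum of $\operatorname{ave}_{A_1}(\mathcal D\Lambda_F)^2$ over the unordered sets $I_1$ is at most $C^k$. Permuting the rows that avoid $I_0$ produces at least $\binom{n-k}m\ge(2\delta^2)^{-m}$ equal terms of this sum. Each is therefore at most $C^k\delta^{2m}$.

It remains to replace $x_{A_1}$ by independent draws. If an allele with total $r$ occurs $v_0$ times in $x_{A_0}$ and $v_1$ times in $x_{A_1}$, then

$$
(r-v_0)^{\underline{v_1}}\ge r^{\underline{v_0+v_1}}/r^{v_0}\ge e^{-v_0-v_1}r^{v_1}.
$$

Independent sampling thus raises the probability of a possible value of $x_{A_1}$ by a factor of at most $e^k$. The function vanishes on impossible values, so $\|\mathcal D\Lambda_F\|_*\le C^k$.

A permutation of $u$ indices lowers $m$ by at most $u$, and a transposition lowers it by at most one. In the operator norm induced by $\|\cdot\|_*$, each one-locus factor of $\mathcal B$ is consequently within $\sum_{u\ge1}(2\delta^2)^u\delta^{-u}\le1/2$ of the identity. Likewise $e^{t\mathcal K}$ has norm at most $\exp[tk^2/(2N\delta)]$. Since $k^2/N\le k\delta^2$, we obtain $\|\Phi_t\|_*\le(Ce^{t\delta})^k$.

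Finally, suppose an entry of $I$ not indexed by $W$ is alone in its row. Moving it to a row free of other entries leaves $\Phi_t$ unchanged. There are at least $\rho(n-k)$ such sites and at most $\rho k$ others. By harmonicity, the left side of (10) is at most $2\delta^2$ times its largest value after the entry is moved into an occupied row. Such a move lowers $m$ by one and $m_1$ by at most two. Induction on $m$ bounds the left side by $\|\Phi_t\|_*\delta^m(2\delta)^{m_1/2}$. □

**6. The upper bound.** We need an inequality for sums over distinct rows. For vectors $z_1,\dots,z_n$ in a Euclidean space with Gram matrix $G$, put

$$
\alpha=\Big|\sum_iz_i\Big|,\qquad \beta^2=\|G\|_{\mathrm{HS}},\qquad \gamma^2=\|G\|_{\mathrm{op}} .
$$

Given $m\le k$ such families $(z_{ib})_i$, Appendix A.1 shows that

$$
\Big|\sum_{i_1,\dots,i_m\text{ distinct}}\ \bigotimes_{b=1}^mz_{i_bb}\Big|\le\prod_{b=1}^mC\left(\alpha_b+k^{1/4}\beta_b+k^{1/2}\gamma_b\right). \tag{11}
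$$

The bound persists if at most $k$ specified rows are excluded from the sum.

PROPOSITION 5. *For every $\varepsilon>0$ there are $t_0,h_0>0$, depending only on $J$ and $\varepsilon$, such that $\|\nu_{t+t_0}-\pi\|\le\varepsilon$ whenever $t\le2\ln n$, $H(t)\le h_0$ and $\theta\le h_0$.*

PROOF. We first remove high degrees. Let $F^\circ$ be symmetric with $|F^\circ|\le1$, and put $\eta=(64J)^{-2}/(4J)$. Construct the increment $\sigma$ over time $t_0$ by Proposition 1. Let $\mathcal E$ be the event that every mobile locus has a block of size at least $(1-\eta)N$, and set

$$
F(g)=E[1_{\mathcal E}F^\circ(g\sigma)].
$$

Conjugation invariance makes $F$ symmetric. For large $t_0$ we have $|F-P_{t_0}F^\circ|\le120J/(\eta t_0)\le\varepsilon/3$. It therefore suffices to show that $|P_tF(x)-E_\infty F|\le\varepsilon/3$.

Averaging over a block removes all dependence on the values of $g$ in that block. Hence $F_{\mathbf k}=0$ unless $k_j\le\eta N$ for all $j\le d$. If the last locus is immobile, symmetry gives

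$$
F_{\mathbf k}(g)=F_{\mathbf k}(g_1g_J^{-1},\dots,g_{J-1}g_J^{-1},1).
$$

For fixed $g_j$, prescribing one value of $g_jg_J^{-1}$ prescribes one value of $g_J$. The right side thus has degree at most $k'$ in $g_J$, and $F_{\mathbf k}=0$ unless $k_J\le k'$. In all cases the surviving degrees satisfy $k\le2k'$ and $\delta\le1/(64J)$.

Fix such a $\mathbf k\ne\mathbf 0$. In Proposition 4 we may replace evaluation at each allele $x_{I_l}$ by integration against its point mass minus the allele frequencies. Each added term vanishes on summing over some entry of $I$, by harmonicity. We may also average over independent flips of the rows of $x$. Grouping the entries of $I$ by rows gives

$$
P_tF_{\mathbf k}(x)=\sum_m\frac1{m!}\sum_{S_1,\dots,S_m}\Big(\prod_b\theta_{S_b}\Big)\Big\langle\varphi,\sum_{i_1,\dots,i_m\text{ distinct}}\bigotimes_b\Pi T_{i_bS_b}\Big\rangle . \tag{12}
$$

The $S_b$ are nonempty sets of slots with $k_j$ members in all at locus $j$. There are at most $C^k$ such sequences. The function $\varphi$ is $\Phi_t(I,\cdot)$ for any $I$ having this pattern.

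Equip arrays with the Euclidean norm dual to $\|\cdot\|_p$, namely $|z|^2=n\sum_cz(c)^2/M_S(c)$. Then $\Pi$ is an orthogonal projection with diagonal entries $v(c)=\prod_{s\in S}[1-p_s(c_s)]$.

Call a cell *heavy* if $\theta_ST_S(c)>M_S(c)$, and *light* otherwise. Split each $T_{iS}$ accordingly, and let $\alpha,\beta,\gamma$ refer to the vectors $z_i=\Pi T_{iS}^{\mathrm{light}}$. Take $h_0\le1/16$ and write $H=H(t)$. For $|S|\ge2$ we claim that

$$
\theta_S\sum_{c\text{ heavy}}T_S(c)\le8H,\qquad \theta_S^2\alpha^2\le10nH,\qquad \theta_S^4\beta^4\le Cn^2H,\qquad \theta_S^2\gamma^2\le n\theta . \tag{13}
$$

Drop the subscript $S$ on the arrays. A heavy cell has $T\ge2M$ and contributes at least $\theta_ST/8$ to $H$. A light cell has $\theta_S|\Delta|\le M$ and contributes at least $\theta_S^2\Delta^2/(2M)$. Since $\Pi M=0$,

$$
\alpha^2\le n\sum_{\text{light}}\Delta^2/M+n\sum_{\text{heavy}}M .
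$$

This proves the first two bounds. By Jensen's inequality, $\sum_iz_i\otimes z_i$ is dominated as a quadratic form by $n\Pi\operatorname{diag}(T^{\mathrm{light}}/M)\Pi$. This gives the bound on $\gamma$, as well as

$$
\beta^4\le n^2\sum_{\text{light}}(T/M)^2v(c).
$$

For a light cell with $T>2M$, the inequality $\theta_S/M\le1/T\le2^J$ gives $\theta_S^4T^2/M^2\le C\theta_S^2\Delta^2/M$. Cells with $0<T\le2M$ have $M\ge\kappa$, so it remains to check that $\sum_{M(c)\ge\kappa}v(c)\le CD_S$.

At each slot where $c$ has a nonminor allele, expand $1-p_s(c_s)$ as the sum of the minor frequencies. Bound the other factors of $v(c)$ by one. The resulting terms are indexed by minor cells $c'$, and each is at most $\min\{1,M(c')/\kappa\}$. Each $c'$ arises from at most $2^{|S|}$ cells $c$. This completes (13). When $|S|=1$, no cell is heavy, and the same computation gives $\alpha=0$, $\beta^4\le n^2N$ and $\gamma^2\le n$.

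Return to (12), and choose in one of $2^m$ ways the factors that take their heavy parts. Fix the rows and alleles of these factors, noting that $\Pi$ has $\ell^1$ norm at most $2^{|S|}$. Apply (10), with $W$ their indices, and apply (11) to the other factors. Because $1/m!\le e^kk^{-m}$, the resulting bound is $(Ce^{t\delta})^k$ times one factor for each $S_b$:

$$
\begin{aligned}
\text{heavy:}&\quad k^{-1}\theta_S\textstyle\sum_{\text{heavy}}T\le8H/k,\\
\text{light, }|S|\ge2:&\quad k^{-1}\theta_S\,\delta\,(\alpha+k^{1/4}\beta+k^{1/2}\gamma)\le C[(H/k)^{1/4}+\theta^{1/2}],\\
|S|=1:&\quad k^{-1}\theta_S\,\delta^{3/2}(k^{1/4}\beta+k^{1/2}\gamma)\le C\theta_S .
\end{aligned}
$$

Put $\omega_k=(H/k)^{1/4}+\theta^{1/2}\le1$. At least $k'/(\rho J)\ge k/(2J)$ of the sets $S_b$ contain a mobile slot, and each of them contributes at most $C\omega_k$. Hence

$$
|P_tF_{\mathbf k}(x)|\le\left(Ce^{t\delta}\omega_k^{1/(2J)}\right)^k .
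$$

If $k\le\sqrt n$, then $t\delta\le C$. If $k>\sqrt n$, then $\theta\ge n^{-2}$ gives $\omega_k\le2\theta^{1/16}$, so $e^{t\delta}\le C\omega_k^{-1/(4J)}$. Summing over degrees yields

$$
|P_tF(x)-E_\infty F|\le\sum_{k\ge1}\left(C\omega_1^{1/(4J)}\right)^k .
$$

This is at most $\varepsilon/3$ when $h_0$ is small. □

**7. The lower bound.** We separate $\nu_t$ from $\pi$ by a linear or a quadratic statistic. The use of approximate eigenfunctions and their variances follows Wilson (2004).

In this section, $T$, $M$ and $\Delta$ without subscripts refer to the set of all slots, and $T^y$ is the table of the current tableau. Put

$$
\Pi_R=\prod_{s\in R}(1-\mathcal R_s)\prod_{s\notin R}\mathcal R_s,\qquad \Delta^t=\sum_R\theta_R\Pi_R\Delta,\qquad H_1(t)=\sum_S\Psi(\theta_S\Delta_S).
$$

Note that $\Delta^\infty=0$. Appendix A.2 proves that

$$
C^{-1}H_1(t)\le\Psi(\Delta^t)\le CH_1(t),\qquad \Psi(\theta_R\Pi_R\Delta)\le CH_1(t). \tag{14}
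$$

It also shows that, for flip-invariant functions $q$ of one or two rows and uniformly in $t\le\infty$,

$$
E_t\sum_iq(y_i)=\langle q,M+\Delta^t\rangle+O(\|q\|_\infty), \tag{15}
$$

$$
E_t\frac1n\sum_{i\ne i'}q(y_i,y_{i'})=\frac1n\langle q,(M+\Delta^t)^{\otimes2}\rangle+O(\|q\|_\infty). \tag{16}
$$

An exchange alters at most two rows. For flip-invariant $\psi$, bounding the squared change by four times the sum of the four squared values gives

$$
\Gamma\sum_i\psi(y_i)\le4\sum_{s\text{ mobile}}\langle\psi^2,T^y+\mathcal R_sT^y\rangle . \tag{17}
$$

PROPOSITION 6. *For every $\varepsilon>0$ there is $h_1$, depending only on $J$ and $\varepsilon$, such that $H(t)\ge h_1$ implies $\|\nu_t-\pi\|\ge1-\varepsilon$.*

PROOF. First take $\psi=\Delta^t/(M+|\Delta^t|)$ and $f=\sum_i\psi(y_i)$. By (15),

$$
E_tf-E_\infty f=\Psi(\Delta^t)+O(1).
$$

We have $\langle\psi^2,M\rangle\le\Psi(\Delta^t)$, and $\langle\psi^2,|z|\rangle\le\langle\psi^2,M\rangle+2\Psi(z)$ for any array $z$. Proposition 2, together with (5), (15) and (17), bounds the variance of $f$ under both laws by $C[1+\Psi(\Delta^t)]$. By (14) and Chebyshev's inequality, the conclusion holds whenever $H_1(t)$ exceeds some $B=B(J,\varepsilon)$.

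Assume from now on that $H_1(t)\le B$, and allow constants to depend on $B$. Some $S$ then has $\theta_S^4D_S\ge(h_1-B)/4^J$. A cell with $M_S(c)<\kappa$ has $|\Delta_S(c)|\ge M_S(c)$ and contributes at least $\theta_S^2M_S(c)/2$ to $H_1$. Let $\mathcal C$ be the set of minor cells of $S$ with $M_S(c)\ge\kappa$, and put $D=|\mathcal C|$ and $w=w(S)$. It follows that

$$
\theta_S^4D\ge(h_1-B)/4^J-2B .
$$

We take $h_1$ large enough that the right side is at least one. Then $t\le\theta_S^{-2}\le\sqrt D$.

Call the vector

$$
\Big(M_S(c)^{-1/2}\prod_{s\in S}\big[1\{y_{is}=c_s\}-p_s(c_s)\big]\Big)_{c\in\mathcal C}
$$

and its images under flips the *monomials* of row $i$. Each has ordinary Euclidean length at most $C$. Let $z(y_i)$ be their average, and put $Z=\sum_iz(y_i)$ and $Q=|Z|^2$. We will show that

$$
E_\infty Q-E_tQ\ge C^{-1}\theta_S^2D-C\sqrt D,\qquad \operatorname{Var}_tQ+\operatorname{Var}_\infty Q\le CD . \tag{18}
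$$

Since $\theta_S^4D$ grows with $h_1$, Chebyshev's inequality then finishes the proof.

A monomial is centered in each of its $w$ mobile slots, and exchanges within a given row have rate $O(1/N)$. Hence $LZ=-wZ+O(1)$, and

$$
LQ=-2wQ+\Gamma Z+O(|Z|). \tag{19}
$$

Write $\Gamma Z=n^{-1}\sum_{i\ne i'}q(y_i,y_{i'})$, where $2\rho q$ is the sum of $|\nabla_\tau Z|^2$ over exchanges between the two rows. Then $0\le q\le C$. Put $\gamma_0=n^{-1}\langle q,M^{\otimes2}\rangle$, which is $n$ times the mean of $q$ when all alleles of the two rows are independent.

Under that independent law, a monomial has mean square between $2^{-|S|}D/n$ and $D/n$, because the cells are minor. Monomials on different sets of sites are orthogonal. Two flips of a monomial on the same set have nonnegative mean inner product, since each locus at which they differ contributes a squared covariance. Exchanging $(i,s)$ with $(i',s)$, for a mobile $s\in S$, creates monomials that use sites from both rows. These have coefficients at least $2^{-J}$ in $\nabla_\tau Z$ and are orthogonal to all monomials with negative coefficients. Therefore $C^{-1}D\le\gamma_0\le CD$.

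Apply (16) at a time $u\le t$ and expand $\Delta^u$ in the components $\Pi_R\Delta$. We claim that

$$
E_u\Gamma Z=\gamma_0+\sum_{l=1}^{2w}b_l\,e^{l(t-u)}+O(1),\qquad |b_l|\le C\sqrt D,\qquad |b_{2w}|\le C. \tag{20}
$$

Each monomial that changes in an exchange uses $w$ mobile sites, one of which is exchanged. The inner product of two of them uses at most $2w$ mobile sites, and at most $2w-1$ in either row. Thus terms quadratic in $\Delta$ have $l\le2w$, and linear terms have $l<2w$.

To bound the coefficients, let $\Delta'$ be any array $\theta_R\Pi_R\Delta$ at time $t$. By (14), $\Psi(\Delta')\le C$. The Cauchy–Schwarz inequality gives $\|\Delta'\|_1^2\le\Psi(\Delta')(n+\|\Delta'\|_1)\le Cn$, so the quadratic coefficients are bounded. A linear coefficient is $2\langle\bar q,\Delta'\rangle$, where $0\le\bar q\le C$ and $\langle\bar q,M\rangle=\gamma_0$. Here

$$
\langle\bar q,\Delta'\rangle^2\le\Psi(\Delta')\langle\bar q^{\,2},M+|\Delta'|\rangle\le CD .
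$$

This proves (20).

In particular, $E_u\Gamma Z\le CD$ for $u\le t$. Since $\Psi(\theta_S\Pi\Delta_S)\le C$ and $M_S\ge\kappa$ on $\mathcal C$, we also have $\theta_S^2Q(x)\le C$. Proposition 2 and the bound $|E_uZ|\le|Z(x)|+C$ now give $E_uQ\le CD$. Integrating (19) with the help of (20) yields

$$
E_tQ=\frac{\gamma_0}{2w}(1-\theta_S^2)+O(\sqrt D).
$$

Taking stationary expectations in (19) gives $E_\infty Q=\gamma_0/(2w)+O(\sqrt D)$. This proves the first part of (18).

For the variances, let $E$ stand for $E_t$ or $E_\infty$. Fix $c\in\mathcal C$, restrict it to subsets $R\subset S$, and put

$$
Y=\left(\frac{T_R^y(c)-M_R(c)}{\sqrt{M_R(c)}}\right)_{R\subset S},\qquad \varrho_c=\sum_{R\subset S}\frac{T_R^y(c)}{M_R(c)} .
$$

Because $M_R(c)\ge\kappa$, the jumps of $Y$ are bounded and $\varrho_c\le C(1+|Y|)$. Expanding the monomials shows that $|Z_c|\le C|Y|$. Relations (14) and (15) give $|EY|\le C$, and (17) gives $\Gamma Y\le C\varrho_c$. Apply Proposition 2 first to $Y$ and then to $|Y|^2$:

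$$
E|Y|^2\le C+CE|Y|,\qquad E|Y|^4\le(E|Y|^2)^2+CE(1+|Y|)^3 .
$$

It follows that $E|Y|^4\le C$, and hence $E(\varrho_cZ_c^2)\le C$.

Finally, $\nabla_\tau Q=2\langle Z,\nabla_\tau Z\rangle+|\nabla_\tau Z|^2$. Hold $Z$ fixed and apply (17) to $\psi=\langle Z,z(\cdot)\rangle$. This $\psi$ is a flip average of a signed sum of $2^{|S|}$ partial averages of the function $1_{\mathcal C}(c)Z_c/\sqrt{M_S(c)}$. Jensen's inequality therefore gives

$$
\Gamma Q\le C\sum_{c\in\mathcal C}\varrho_cZ_c^2+C\,\Gamma Z .
$$

Thus $E\Gamma Q\le CD$, and Proposition 2 completes (18). □

PROOF OF THEOREM 1. By (4), $t(x)\le\ln n+C$ and $H(t(x)+a)\le e^{-a}$. Also $H(t(x)-a)\ge e^a$ if $0<a\le t(x)$. Propositions 5 and 6 show that the continuous-time mixing time at any fixed level is $t(x)+O(1)$, with a constant depending only on $J$ and the level. Appendix A.3 transfers this conclusion to discrete time. □

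**8. Worst tables and examples.** In the *sorted table*, row $i$ receives the genes in positions $\rho(i-1)+1,\dots,\rho i$ of every list from Section 3. We will show that

$$
H\le CH^*\ \text{ for every table},\qquad H^*\le C(H+1)\ \text{ for the sorted table}. \tag{21}
$$

Since $H^*$ also satisfies the first inequality in (4), this gives $\max_xt(x)=t^*+O(1)$ and proves Theorem 2. It also shows that the sorted table is a worst start, up to $O(n)$ steps.

For the first inequality, we begin by reducing to minor cells. Suppose $c$ has a nonminor allele at slot $s$, and let $c'$ be its restriction to $S\setminus\{s\}$. Then $\Delta_S(c)$ equals $\Delta_{S\setminus\{s\}}(c')$ minus the residuals of the other extensions of $c'$. The expected count of $c$ is at least half that of $c'$, and at least the total for those other extensions. By the properties of $\phi$, the term of $c$ in $H$ is at most four times the sum of the terms of these cells. Repeating this step leaves only minor cells, at the cost of a factor $C$.

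Since $T_S(c)\le n\min_sp_s(c_s)$, the total contribution of a minor cell to (2) is at most

$$
2\theta_S^2M_S(c)+T_S(c)\,a_S(c),\qquad a_S(c)=\min\left\{\theta_S,\frac{\theta_S^2\min_sp_s(c_s)}{\prod_sp_s(c_s)}\right\}.
$$

For any pair $S'\subset S$, the sum of $M_S$ over minor cells is at most the number of nonzero terms $f_{S'}(i)$. Each such term is at least $\theta_S^2$. This disposes of the first summand.

For the second, we claim that $a_S(c)\le a_{S'}(c)$ for some pair $S'\subset S$. If $|S|\ge3$, then $S$ has at least two mobile slots. Choose the one whose allele has the largest frequency. If that frequency is at least $\theta^2$, deleting the slot does not decrease $a_S$. Otherwise any two mobile slots have $a_{S'}=\theta^2\ge a_S$. The claim follows by induction.

Now fix a flip. If a row has minor alleles from list positions $i_1,i_2$ in the slots $S'$, its value of $a_{S'}$ is at most $f_{S'}(\min(i_1,i_2))$. Each value of this minimum occurs in at most two rows. Summing over rows and averaging over flips gives $H\le CH^*$.

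For the second inequality in (21), fix a pair $S$. When $\rho=2$ we may take both slots at one locus, since such pairs dominate the others in (3). By monotonicity,

$$
\sum_{i\le N}f_S(i)\le1+\rho\sum_{i\le n}f_S(\rho i).
$$

Call a gene *late* if fewer than one eighth of the copies of its allele come at or after it in the list. In any initial segment of rows of the sorted table, at most one quarter have a late gene in $S$. Suppose row $i$ has none, and let its cell $c$ have allele totals $r,r'$. At least $\min(r,r')/16$ rows share this cell. Hence

$$
T_S(c)\ge\frac{\min(r,r')}{32},\qquad \frac{T_S(c)}{M_S(c)}\ge\frac N{32\max(r,r')} .
$$

If $\max(r,r')\le N/64$, the cell contributes at least $C^{-1}T_S(c)f_S(\rho i)$ to $H$. Each row in the cell adds at least $1/2$ to $T_S(c)$. Since $f_S$ is nonincreasing, summation by parts bounds the sum of $f_S(\rho i)$ over all rows with $\max(r,r')\le N/64$ by $CH$.

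The remaining terms total at most $64\theta_S^2m$, where $m$ is the number of nonzero $f_S(i)$. In the list for each slot, choose an initial segment of whole minor alleles with length in $[m/4,3N/4]$. Either all minor alleles will do, or we can stop on first reaching $N/4$. Call the lengths $a$ and $a'$, taking $a=a'$ when $\rho=2$.

Merge the cells formed from these two segments. The merged count is $\lfloor\min(a,a')/\rho\rfloor$, while its expected count is at most $3\min(a,a')/(4\rho)$. Subadditivity of $\phi$ gives $\theta_S^2m\le C(H+1)$. This completes (21) and the proof of Theorem 2.

PROOF OF THE COROLLARY. In (a), both $|\Delta_S|/M_S$ and $D_S$ are bounded. So $\Psi(\theta_S\Delta_S)$ is comparable to $\theta_S^2\chi_S^2$, and Theorem 1 applies.

In (b), the $\lfloor K_j/2\rfloor$ rarest alleles are minor, have frequency at most $2/K_j$ and cover a fraction at least $b/3$ of the genes. A pair $S$ at loci $j,j'$ thus contributes to $H^*$ an amount comparable to $n\min\{\theta_S,\theta_S^2\min(K_j,K_{j'})\}$. Hence

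$$
t^*=\max_{|S|=2}\frac{\ln[n\min(K_j,K_{j'})]}{2w(S)}+O(1).
$$

Pairs containing an immobile slot have $w(S)=1$ and attain the maximum when they exist. All other pairs have $w(S)=2$. This gives the table.

For (c), $H^*\le Cn\theta^2$ for genotypes. Sharpness follows from (b) with all $K_j=2n$. □

Three examples illustrate the roles of the starting table and the margins. All step counts hold up to $O(n)$.

First consider $K\times K$ haplotype tables with equal margins, where $K\ge2$ and $K^2$ divides $n$. The diagonal table needs $\frac n4\ln(nK)$ steps. The table with all entries equal has no residuals, yet it needs $\frac n4\ln K$ steps because $H=\theta^4K^2$. This time is spent building up the fluctuations present under $\pi$.

Next take three loci with alleles 0 and 1, and let each haplotype with an even sum occur $n/4$ times. Every pair of loci is in exact equilibrium, but the three-way statistic equals $n$. The haplotype chain needs $\frac n4\ln n$ steps, compared with $\frac n2\ln n$ from the sorted table.

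Finally, take genotypes at one locus with two alleles, the rarer having $r<n$ copies. Formula (3) gives the worst-case time $\frac n2\ln\min(r,\sqrt n)$.

**9. Discussion.** Formula (2) can be evaluated from the data before any simulation is run. Part (a) of the Corollary shows that, with common alleles and bounded $\chi^2$ statistics, a chain started at the observed table needs only $O(n)$ steps. Part (b) suggests a change to the algorithm. For polymorphic loci with common alleles, letting the last locus move multiplies the leading term of the worst-case haplotype mixing time by $J/[2(J-1)]$, a saving whenever $J\ge3$.

We have not computed $C(J,\varepsilon)$, so the theorems do not supply numerical guarantees for a particular small sample. They also leave open the case of growing $J$ and the shape of the transition inside its window.

## APPENDIX

**A.1. Inequality (11).** Related bounds for elementary symmetric polynomials appear in the study of permutation mixtures by Han and Niles-Weed (2024).

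Let $X_1,\dots,X_n$ be independent complex variables of modulus 2 whose arguments have density $(1+\cos\vartheta)/(2\pi)$. Then $EX_i=1$ and $EX_i^l=0$ for $l\ge2$. The tensor in (11) is therefore $E\bigotimes_b\sum_iX_iz_{ib}$. If $X'$ is an independent copy of $X$, Hölder's inequality bounds its squared norm by

$$
E\prod_b\left|X^{\mathsf T}G_bX'\right|\le\prod_b\|X^{\mathsf T}G_bX'\|_{L^k}.
$$

Write $X=\mathbf 1+\zeta$ and $X'=\mathbf 1+\zeta'$. For independent, centered, bounded coordinates, the Hoeffding and Hanson–Wright inequalities [Rudelson and Vershynin (2013)] give

$$
\|\zeta^{\mathsf T}v\|_{L^k}\le C\sqrt k\,|v|,\qquad \|\zeta^{\mathsf T}G\zeta'\|_{L^k}\le C\left(\sqrt k\,\|G\|_{\mathrm{HS}}+k\|G\|_{\mathrm{op}}\right),
$$

on separating real and imaginary parts. Since $\mathbf 1^{\mathsf T}G\mathbf 1=\alpha^2$ and $|G\mathbf 1|\le\alpha\gamma$, each factor is at most $C(\alpha^2+\sqrt k\beta^2+k\gamma^2)$. This proves (11). Deleting at most $k$ vectors does not increase $\beta$ or $\gamma$, and it increases $\alpha$ by at most $\sqrt k\gamma$.

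**A.2. Relations (14)–(16).** Extend $\Delta_S$ to all slots by multiplying by the frequencies at the other slots. This preserves $\Psi$. We then have

$$
\theta_S\Pi_S\Delta=\Pi_S\Delta^t=\Pi_S(\theta_S\Delta_S),\qquad \theta_S\Delta_S=\sum_{R\subset S}\frac{\theta_S}{\theta_R}\,\theta_R\Pi_R\Delta .
$$

As $\theta_S\le\theta_R$, (5) shows that $H_1(t)$ and $\Psi(\Delta^t)$ are both comparable to $\sum_R\Psi(\theta_R\Pi_R\Delta)$. This is (14).

The values of $\sigma_t$ at $r\le4$ distinct sites have the law of $r$ particles with the following dynamics. Each jumps at rate one to a uniform site and trades places with any particle found there. Let $L_1$ be their generator, and let $L_0$ be the generator of independent particles.

On distinct tuples, $|(L_1-L_0)f|\le CN^{-1}\operatorname{osc}f$, where $\operatorname{osc}f=\max f-\min f$. Also $\operatorname{osc}(e^{uL_0}f)\le re^{-u}\operatorname{osc}f$. The identity

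$$
e^{tL_1}f-e^{tL_0}f=\int_0^te^{(t-u)L_1}(L_1-L_0)e^{uL_0}f\,du
$$

shows that the two laws are within $C/N$ in variation distance for all $t$.

Up to this error, the mobile sites of any two rows evolve independently. Each keeps its allele with probability $\theta$ and otherwise receives a draw from $p_s$. This operation is $\sum_R\theta_R\Pi_R$, which commutes with flips and sends $T$ to $M+\Delta^t$. Summing over rows gives (15). Summing over pairs gives (16), because the diagonal terms $i=i'$ contribute $O(\|q\|_\infty)$.

**A.3. Discrete time.** Let $P$ be the one-step kernel on tables. The law $\nu_t$ results from a Poisson number $V$ of steps with mean $\ell t$. For $t=O(\ln n)$,

$$
\Pr(|V-\ell t|>\ell)\le t/\ell\to0 .
$$

Variation distance decreases with the number of steps. For $u\le\ell(t-1)$ we therefore have

$$
\|P^u(x,\cdot)-\pi\|\ge\|\nu_t-\pi\|-t/\ell ,
$$

which transfers the lower bound.

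For the upper bound we use a maximal inequality, following Basu, Hermon and Peres (2017). For any reversible kernel, $\|\sup_l|P^{2l}f|\|_2\le2\|f\|_2$ in $L^2(\pi)$ [Starr (1966)]. The nontrivial eigenvalues of a random transposition step lie in $[-1+2/N,1-2/N]$ [Diaconis and Shahshahani (1981)]. Hence $P$ has norm at most $1-1/\ell$ on functions of mean zero.

Let $f$ be an indicator minus its stationary probability, and put $f^*=\sup_{l\ge l_0}|P^lf|$. Treating even and odd $l$ separately gives $E_\infty f^*\le4e^{-l_0/\ell}$. Also $|P^uf(x)|\le P^vf^*(x)$ whenever $v\le u-l_0$. For $u\ge\ell(t+1)+l_0$, averaging over $v=V$ yields

$$
|P^uf(x)|\le E_tf^*+t/\ell\le4e^{-l_0/\ell}+\|\nu_t-\pi\|+t/\ell .
$$

Taking $l_0$ to be a sufficiently large constant multiple of $\ell$ transfers the upper bound at a cost of $O(n)$ steps.
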